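# Exact Penalty Functions for Nonlinear Integer Programming Problems with Unbounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the equivalence theorem of Lucidi and Rinaldi to non-compact sets, give it a necessary and sufficient form, and apply it to integer variables that have no bounds. We consider feasible mixed integer problems with polynomial constraints and a Hölder objective with growth of order $k$. If the constraints have real algebraic coefficients, one explicit penalty, depending only on $k$ and on the integer domains, is exact. Polynomially weighted penalties suffice for all constraints over a field $K\subseteq\mathbb R$ if and only if $K$ satisfies a Liouville-type inequality.

We then have sharp weights in the following case: the constraints have degree $d$, the continuous variables enter them linearly with constant coefficients, and $n\ge1$ integer variables are unbounded. A penalty of order $q$, with $q$ at most the Hölder exponent, is exact if its weight has degree greater than $k+q(dn-1)$ for algebraic data, or at least $k+q(d-1)$ for rational data. These numbers cannot be lowered when $dn\ge2$ and $d\ge2$, respectively.

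**Keywords** nonlinear integer programming, exact penalty functions, unbounded variables, error bounds, Diophantine approximation.

## 1 Introduction

An integer program can often be turned into a continuous one by dropping the integrality constraints and charging for their violation in the objective. The idea goes back to Raghavachari [22] for zero-one linear problems, and to Giannessi and Niccolucci [10] for nonlinear ones. Lucidi and Rinaldi [17] proved a general equivalence theorem on compact sets that covers a wide family of penalty terms; see also [8, 18]. All these results concern bounded integer variables. The recent constraint-based reformulation in [12] also needs bounds, and lists the unbounded case as future work.

The restriction is essential. The only feasible point of
$$\min\{-x_1:\ x_2=\sqrt2\,x_1,\ x\in\mathbb Z^2\}$$
is the origin. Yet the relaxation stays unbounded below after adding any bounded penalty, such as the logarithmic one of [17] written for $\mathbb Z^2$. Nor can one always add a box: integer programming with quadratic constraints is undecidable [13], so no computable box is guaranteed to contain a solution.

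The closest work without compactness is that of Jiao, Pham and Tuyen [14]. They characterize exactness for a given objective and residual, and construct exact penalties for semi-algebraic data, extending results for compact sets such as those in [19]. Abstract criteria are also given in [9]. However, an infinite set of integers is not semi-algebraic, and we shall see that exactness then depends on the arithmetic of the coefficients. The exact penalties of [4, 16] keep integrality and relax other constraints. The role of rational data in unbounded linear problems is classical [21].

In Section 2, we remove compactness from the theorem of [17] and characterize the penalties that are exact on a whole Hölder class (Theorem 1). This step is elementary and follows Clarke's distance principle [5, Proposition 2.4.3]. The main contribution is the verification of the resulting condition for unbounded integer variables. In Section 3, we find the critical growth of the penalty for polynomial constraints in which the continuous variables enter linearly with constant coefficients (Theorem 2). For algebraic data it does not depend on the number field or on the number of bounded integer variables. We also show that no continuous penalty works for all real data. In Section 4, we allow arbitrary polynomial constraints and determine exactly the coefficient fields over which polynomial weights suffice (Theorem 3).

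## 2 A General Equivalence Result without Compactness

Let $W\subseteq X\subseteq\mathbb R^\ell$, with $W$ nonempty and closed. Neither set needs to be bounded. We compare the problem
$$\min_{u\in W} f(u) \tag{1}$$
with the family
$$\min_{u\in X} f(u)+\varphi(u,\varepsilon),\qquad \varepsilon>0. \tag{2}$$
As in [17], $\varphi(\cdot,\varepsilon)$ is constant on $W$, and we normalize this constant to be zero. We call $\varphi$ *exact for $f$* if, for all sufficiently small $\varepsilon$, Problems (1) and (2) have the same infimum and the same minimum points. The infimum may be $-\infty$ and the set of minimum points may be empty.

Fix a norm and numbers $0<\alpha\le k$, and put
$$R(u)=1+\|u\|,\qquad \Delta(u)=R(u)^{k-\alpha}\operatorname{dist}(u,W)^\alpha .$$
Fixing $w^0\in W$ and $C_0=R(w^0)$, we have
$$\operatorname{dist}(u,W)\le C_0R(u). \tag{3}$$
For $\alpha\le1$, let $\mathcal H(\alpha,k)$ be the class of functions $f:X\to\mathbb R$ such that, for some $L$,
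$$|f(u)-f(v)|\le L\,(1+\|u\|+\|v\|)^{k-\alpha}\|u-v\|^\alpha\qquad\forall\,u,v\in X. \tag{4}$$
This class contains all real polynomials of degree at most $k$. For $k=\alpha$ it is the usual Hölder class.

**Theorem 1** *Let $W$ be nonempty and closed, and let $\varphi(\cdot,\varepsilon)$ vanish on $W$.*

*1) Suppose that there are a set $S$ with $W\subseteq S\subseteq X$ and numbers $L,M\ge0$ such that:*

*a) for every $u\in S$ there is $w\in W$ with $f(w)-f(u)\le L\Delta(u)$, and $f\ge-MR^k$ on $X\setminus S$;*

*b) $\varphi(\cdot,\varepsilon)>L\Delta$ on $S\setminus W$ for all small $\varepsilon$, and $\inf_{X\setminus S}\varphi(\cdot,\varepsilon)/R^k\to+\infty$ as $\varepsilon\to0$.*

*Then $\varphi$ is exact for $f$.*

*2) Let $\alpha\le 1$. Then $\varphi$ is exact for every $f\in\mathcal H(\alpha,k)$ if and only if*
$$\lim_{\varepsilon\to0}\ \inf_{u\in X\setminus W}\frac{\varphi(u,\varepsilon)}{\Delta(u)}=+\infty . \tag{5}$$

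**Proof.** 1) Take $\varepsilon$ so small that the inequality in b) holds and the infimum in b) exceeds $M+|f(w^0)|$. For $u\in X\setminus W$ there are two cases.

1. If $u\in S$, then $f(u)+\varphi(u,\varepsilon)>f(u)+L\Delta(u)\ge f(w)$ for some $w\in W$.
2. If $u\notin S$, then $f(u)+\varphi(u,\varepsilon)>|f(w^0)|R(u)^k\ge f(w^0)$.

So in Problem (2) every point outside $W$ is strictly worse than some point of $W$. Since the two objectives agree on $W$, the infima and the minimum points coincide.

2) Assume (5) and let $f$ satisfy (4). If $w$ is a point of $W$ nearest to $u$, then (3) gives $1+\|u\|+\|w\|\le(2+C_0)R(u)$. Hence
$$f(w)-f(u)\le L(2+C_0)^{k-\alpha}\Delta(u),$$
and part 1) applies with $S=X$.

For the converse we first show that $\Delta\in\mathcal H(\alpha,k)$. We use the inequality
$$1-\theta^\beta\le\max\{1,\beta\}(1-\theta)^\alpha\qquad(0\le\theta\le1,\ \beta\ge0). \tag{6}$$
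Let $R(v)\le R(u)$, $\beta=k-\alpha$ and $\theta=R(v)/R(u)$, so that $1-\theta\le\|u-v\|/R(u)$. By (3) and (6),
$$\begin{aligned}|\Delta(u)-\Delta(v)|&\le R(u)^\beta\|u-v\|^\alpha+R(u)^\beta(1-\theta^\beta)\operatorname{dist}(v,W)^\alpha\\&\le\big(1+\max\{1,\beta\}C_0^\alpha\big)R(u)^\beta\|u-v\|^\alpha .\end{aligned}$$
Now take $f=-L\Delta$, with $L>0$ arbitrary. Problem (1) has value zero, so exactness forces $\varphi(\cdot,\varepsilon)\ge L\Delta$ on $X$ for all small $\varepsilon$. This gives (5). □

**Remark I** For compact $X$ and $k=\alpha$, part 1) contains Theorem 1 of [17]. Here we read that theorem as its proof uses it: the set $S$ lies in the region where $f$ is Hölder, and inequality (4) of [17] holds without the absolute value. That inequality then gives the first half of b), and conditions (5)–(6) of [17] give the second half.

## 3 Weighted Penalty Functions for Solving Integer Programming Problems

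From now on $\|\cdot\|$ is the maximum norm and $u=(x,y)\in\mathbb R^p\times\mathbb R^m$, with $m\ge0$. We study
$$\min\{f(u):\ u\in T,\ x\in D=D_1\times\dots\times D_p\}, \tag{7}$$
where $T$ is closed and the $D_i$ are arbitrary nonempty subsets of $\mathbb Z$. We denote by $n$ the number of *infinite* sets $D_i$. The continuous reformulation is
$$\min\{f(u)+\varphi(u,\varepsilon):\ u\in T\}. \tag{8}$$
Thus $X=T$ and $W=T\cap(D\times\mathbb R^m)$. We always assume $W\ne\emptyset$, $0<\alpha\le1$ and $k\ge\alpha$. The letters $c,C$ denote positive constants that depend neither on the point nor on $\varepsilon$.

Put
$$t_i(x)=\min\{\tfrac12,\operatorname{dist}(x_i,D_i)\},\qquad t(x)=\max_i t_i(x).$$
Our penalty terms are
$$\varphi(u,\varepsilon)=R(u)^N\sum_{i=1}^p\psi(t_i(x),\varepsilon),\qquad N\ge0. \tag{9}$$
We require $\psi$ to have *order $q>0$*, meaning that
$$\underline c(\varepsilon)\,t^q\le\psi(t,\varepsilon)\le\overline c(\varepsilon)\,t^q\quad(0\le t\le\tfrac12),\qquad \lim_{\varepsilon\to0}\underline c(\varepsilon)=+\infty .$$
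The function $t^q/\varepsilon$ has order $q$. By concavity, the functions
$$t(1-t)/\varepsilon,\qquad \log(t+\varepsilon)-\log\varepsilon,\qquad \varepsilon^{-a}-(t+\varepsilon)^{-a}\quad(a>0)$$
have order one. For $N=0$ they give the terms (19), (62) and (69) of [17], up to additive constants and the truncation at $1/2$.

**Lemma 1** *Suppose that, for some $\nu\ge0$ and $\gamma\in(0,1]$,*
$$\operatorname{dist}(u,W)\le C\,R(u)\,\big[R(u)^\nu t(x)\big]^\gamma\qquad\forall\,u\in T. \tag{10}$$
*If $q\le\alpha\gamma$ and $N\ge k+q\nu$, then every penalty (9) of order $q$ is exact for every $f\in\mathcal H(\alpha,k)$.*

**Proof.** Since $\Delta=R^k(\operatorname{dist}(\cdot,W)/R)^\alpha$, inequalities (3) and (10) give
$$\Delta(u)\le C\,R(u)^k\min\{1,R(u)^\nu t(x)\}^{\alpha\gamma}. \tag{11}$$
The right-hand side is at most $CR^{k+q\nu}t^q\le C\varphi(u,\varepsilon)/\underline c(\varepsilon)$. So (5) holds. □

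When $t(x)=1/2$, inequality (10) follows from (3). When $t(x)<1/2$, there is $z\in D$ with $\|x-z\|=t(x)$, which we call the *rounding* of $x$. It satisfies $R(z)\le2R(u)$ and, for any fixed polynomial $g$ of degree at most $d$,
$$|g(z,y)-g(x,y)|\le C\,R(u)^{d-1}t(x). \tag{12}$$

We also need to know how slightly an integer point can violate a constraint. For this we use the following result of Schmidt [23, Chapter VI].

**Subspace Theorem** *Let $L_1,\dots,L_h$ be linearly independent linear forms in $h\ge2$ variables with algebraic coefficients, and let $\eta>0$. The nonzero $v\in\mathbb Z^h$ with $|L_1(v)\cdots L_h(v)|<\|v\|^{-\eta}$ lie in finitely many proper subspaces of $\mathbb Q^h$.*

The next estimate and the filtration method behind it come from Corvaja and Zannier [6, 7]. We claim no novelty for it, and include a proof of the form that we need.

**Lemma 2** *Let $g$ be a polynomial of degree at most $d$ in $n\ge1$ variables with real algebraic coefficients, and let $\delta>0$. There is $c>0$ such that*
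$$|g(z)|\ge c\,R(z)^{-d(n-1)-\delta}\qquad\text{for all } z\in\mathbb Z^n\text{ with }g(z)\neq0 .$$

**Proof.** We may assume that $e=\deg g\ge1$. Put $\mu=d(n-1)+\delta>e(n-1)$. If the claim fails, the set $\Sigma_0$ of all $z\in\mathbb Z^n$ with $0<|g(z)|\le R(z)^{-\mu}$ is infinite.

Since the polynomial ring over $\mathbb Q$ is Noetherian, there is an infinite $\Sigma\subseteq\Sigma_0$ whose vanishing ideal is maximal among the ideals of infinite subsets of $\Sigma_0$. Then:

(∗) a rational polynomial with infinitely many zeros in $\Sigma$ vanishes on all of $\Sigma$.

Let $K$ be the number field generated by the coefficients of $g$. Let $A_M$ be the $K$-space of restrictions to $\Sigma$ of the polynomials over $K$ of degree at most $M$. Put $h(M)=\dim A_M$, with $A_M=\{0\}$ for $M<0$. This is an affine Hilbert function, so for large $M$ it is a polynomial in $M$, of some degree $r\le n$. We have $r\ge1$ because $\Sigma$ is infinite. Moreover, $r=n$ only if no nonzero polynomial over $K$ vanishes on $\Sigma$.

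Write $h=h(M)$. The spaces $g^jA_{M-je}$, $j\ge0$, form a decreasing chain in $A_M$. They have dimensions $h(M-je)$, since $g$ has no zero on $\Sigma$. So $A_M$ has a basis $b_i=g^{j_i}w_i$, $i=1,\dots,h$, such that

- $w_i$ is a polynomial of degree $l_i\le M-ej_i$;
- for every $j$, exactly $h(M-je)$ indices satisfy $j_i\ge j$.

For any such basis, as $M\to\infty$,
$$\sum_i j_i=\sum_{j\ge1}h(M-je)=(1+o(1))\frac{Mh}{e(r+1)} .$$
On $\Sigma$ we have $|b_1(z)\cdots b_h(z)|\le CR(z)^E$, where $E=\sum_i(l_i-\mu j_i)$. We show that $E<0$ for large $M$ and a suitable basis.

1. $r\le n-1$. Then $\mu>er$, and
$$E\le Mh-(e+\mu)\sum_ij_i=Mh\Big(\frac{er-\mu}{e(r+1)}+o(1)\Big)<0 .$$

2. $r=n$. Let $\omega$ be the leading monomial of $g$ in a graded monomial order. Each monomial of degree at most $M$ is uniquely of the form $\omega^jw$, with $w$ a monomial not divisible by $\omega$. The corresponding polynomials $g^jw$ have distinct leading monomials, so they form a basis of the required kind. The monomials of degree at most $M$ have mean degree $Mn/(n+1)$. Hence $\sum_i(l_i+ej_i)=Mhn/(n+1)$, and
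$$E=Mh\Big(\frac{e(n-1)-\mu}{e(n+1)}+o(1)\Big)<0 .$$

Fix $M$ with $E<0$ and $h\ge2$. Choose $h$ monomials of degree at most $M$, including $1$, that form a basis of $A_M$. Let $v(z)\in\mathbb Z^h\setminus\{0\}$ be the vector of their values. Then $\|v(z)\|\le R(z)^M$, and $b_i(z)=L_i(v(z))$ on $\Sigma$ for independent linear forms $L_i$ over $K$. For all but finitely many $z\in\Sigma$,
$$|L_1(v(z))\cdots L_h(v(z))|<R(z)^{E/2}\le\|v(z)\|^{E/(2M)} .$$
By the Subspace Theorem, a nontrivial rational combination of the chosen monomials has infinitely many zeros in $\Sigma$. By (∗) it vanishes on $\Sigma$, which contradicts their independence. □

We can now treat the sets
$$T=\{(x,y):\ g_j(x)+b_j^Ty\le0,\ j=1,\dots,s\}, \tag{13}$$
where $b_j\in\mathbb R^m$ and the $g_j$ are polynomials of degree at most $d$, with $d\ge1$. They include all pure integer problems with polynomial constraints and all mixed integer problems with linear constraints.

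**Theorem 2** *Let $T$ be as in (13), with $W\neq\emptyset$, and let $\varphi$ be a penalty (9) of order $q\le\alpha$.*

*1) If the coefficients in (13) are rational and $N\ge k+q(d-1)$, then $\varphi$ is exact for every $f\in\mathcal H(\alpha,k)$.*

*2) If they are real algebraic, $n\ge1$ and $N>k+q(dn-1)$, then $\varphi$ is exact for every $f\in\mathcal H(\alpha,k)$.*

*3) The number $k+q(d-1)$ in 1) cannot be lowered if $d\ge2$, and the number $k+q(dn-1)$ in 2) cannot be lowered if $dn\ge2$. For any smaller $N$ there is a pure integer problem of the corresponding class, with exactly one feasible point, for which (8) is unbounded below for every $\varepsilon>0$.*

**Proof.** We prove (10) with $\gamma=1$. We take $\nu=d-1$ in part 1), and $\nu=dn-1+\delta$ with arbitrary $\delta>0$ in part 2). Both parts then follow from Lemma 1, choosing $\delta$ small.

Write $T(z)=\{y:(z,y)\in T\}$. Fourier–Motzkin elimination gives finitely many nonnegative combinations $G_l$ of the $g_j$ such that $T(z)\ne\emptyset$ if and only if $G_l(z)\le0$ for all $l$. Their coefficients lie in the field generated by the data.

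Let $u=(x,y)\in T$ with $t=t(x)<1/2$, let $z$ be the rounding of $x$, and write $R=R(u)$.

1. $T(z)\ne\emptyset$. By Hoffman's error bound [11], whose constant depends only on the $b_j$, and by (12),
$$\operatorname{dist}(y,T(z))\le C\max_j\,[g_j(z)+b_j^Ty]_+\le CR^{d-1}t .$$
Hence $\operatorname{dist}(u,W)\le CR^{d-1}t\le CR^{1+\nu}t$.

2. $T(z)=\emptyset$. For some $l$ we have $G_l(z)>0\ge G_l(x)$, so (12) gives $0<G_l(z)\le CR^{d-1}t$.

   With rational data, clearing denominators gives $G_l(z)\ge c$. With algebraic data, fix the $p-n$ coordinates of $z$ that have a finite domain. There are finitely many ways to do so, and Lemma 2 gives $G_l(z)\ge cR^{-d(n-1)-\delta}$.

   In both situations $R^\nu t\ge c$, and (3) gives $\operatorname{dist}(u,W)\le C_0R\le CR^{1+\nu}t$.

We turn to part 3). The objectives below have the form $-|x_i|^k$, which belongs to $\mathcal H(\alpha,k)$ by (6).

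*Rational data, $d\ge2$.* Take $D=\{0,1\}^2\times\mathbb Z$, $f=-|x_3|^k$ and
$$T=\{x:\ 0\le x_1\le\tfrac12,\ \ x_1x_3^{d-1}=x_2,\ \ x_3(1-x_2)=0\}.$$
At a feasible point $x_1=0$, hence $x_2=0$ and $x_3=0$. For integers $l\ge2$, the point $(l^{1-d},1,l)$ lies in $T$. Its penalized value is at most
$$-l^k+\overline c(\varepsilon)(1+l)^Nl^{-q(d-1)},$$
which tends to $-\infty$ if $N<k+q(d-1)$. This example also settles the algebraic case with $n=1$.

*Algebraic data, $n\ge2$.* The form $\Lambda(x)=\sum_{i=1}^n2^{(i-1)/n}x_i$ has no zero in $\mathbb Z^n\setminus\{0\}$, because $\xi^n-2$ is irreducible over $\mathbb Q$. By Dirichlet's theorem on linear forms [23, Chapter II], infinitely many $z\in\mathbb Z^n$ satisfy
$$0<|\Lambda(z)|\le C\|z\|^{-(n-1)}.$$
After changing signs and passing to a subsequence, we may assume that $z_i=\|z\|$ for a fixed $i$, and that $\Lambda(z)^d$ has a fixed sign $\sigma$. Add a binary variable $x_0$, and take $D=\{0,1\}\times\mathbb Z^n$, $f=-|x_i|^k$ and
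$$T=\{x:\ 0\le x_0\le\tfrac12,\ \ x_0\,x_i^{d-1}=\sigma\Lambda(x_1,\dots,x_n)^d\}.$$
Again the origin is the only feasible point. For each $z$ in the subsequence put
$$x_0=|\Lambda(z)|^d\,\|z\|^{1-d}\le C\|z\|^{-(dn-1)} .$$
For large $\|z\|$, the point $(x_0,z)$ lies in $T$. Its penalized value is at most
$$-\|z\|^k+C\,\overline c(\varepsilon)\|z\|^{N-q(dn-1)},$$
which tends to $-\infty$ if $N<k+q(dn-1)$. □

Some arithmetic assumption is unavoidable, whatever the shape and growth of the penalty.

**Proposition 1** *For each $\varepsilon>0$, let $\varphi(\cdot,\varepsilon)$ be continuous on $\mathbb R^2$ and zero on $\mathbb Z^2$. There is a dense set of irrational $\theta$ for which $\varphi$ is not exact for the problem*
$$\min\{-x_1:\ x_2=\theta x_1,\ x\in\mathbb Z^2\}.$$

**Proof.** For positive integers $j,l$, let $U_{j,l}$ be the set of $\theta$ such that
$$-\xi+\varphi((\xi,\theta\xi),1/j)<-l\quad\text{for some }\xi\in\mathbb R.$$
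This set is open. It contains every rational $\theta$, as one sees by taking for $\xi$ a large multiple of the denominator. By Baire's theorem, the irrational points of $\bigcap_{j,l}U_{j,l}$ are dense. For such $\theta$ the integer problem has value zero, while the penalized problem is unbounded below for every $\varepsilon=1/j$. □

**Remark II** We do not decide the endpoint $N=k+q(dn-1)$ in part 2) for $n\ge 2$. Take $n=2$, $d=1$, $T=\{x_2=\theta x_1\}$ with $\theta$ algebraic and irrational, and $f=-|x_1|^k$. Evaluating (8) at $(l,\theta l)$ shows that exactness at the endpoint would imply $l\cdot\operatorname{dist}(l\theta,\mathbb Z)\ge c$ for all integers $l\ge1$. Whether this holds for algebraic numbers of degree at least three is a classical open problem. Also, since the Subspace Theorem is ineffective, our proof of part 2) gives no numerical threshold for $\varepsilon$.

## 4 Weighted Penalty Functions for Solving Mixed Integer Nonlinear Programming Problems

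We now consider Problem (7) with
$$T=\{(x,y):\ g_j(x,y)\le0,\ j=1,\dots,s\}, \tag{14}$$
where the $g_j$ are arbitrary polynomials of degree at most $d$ with coefficients in a subfield $K$ of $\mathbb R$. No convexity or constraint qualification is assumed.

We call $K$ *Diophantine* if, for every $r$ and every $a\in K^r$, there are $c,\mu>0$ such that
$$|a^Tz|\ge c\,\|z\|^{-\mu}\qquad\text{for all }z\in\mathbb Z^r\text{ with }a^Tz\ne0. \tag{15}$$
Applying (15) to vectors of monomials, we see that every polynomial $g$ over such a field satisfies $|g(z)|\ge cR(z)^{-\mu}$ at the integer points where it is nonzero, with $c,\mu$ depending on $g$.

The field of real algebraic numbers is Diophantine, by Lemma 2. Further examples come from points $\theta$ with the following property: for each bound on the degree there are $c,\mu>0$ such that $|P(\theta)|\ge cH(P)^{-\mu}$ for all nonzero integer polynomials $P$ within that bound. Here $H(P)$ is the largest absolute value of a coefficient. Clearing denominators shows that $\mathbb Q(\theta)$ is then Diophantine. The property holds for $\theta=e$ and for $\theta=\pi$ [20], and for almost every $\theta\in\mathbb R^r$ [15]. A field that contains a Liouville number is not Diophantine.

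We use quantifier elimination in the following form [3, Theorem 14.16]. Consider a formula with two blocks of $m\ge1$ quantified real variables, whose polynomials have degree at most $d$, with $d\ge2$, and coefficients in $K$. It is equivalent to a quantifier-free formula whose polynomials have coefficients in $K$ and degree $d^{O(m^2)}$. This degree bound does not depend on the number of polynomials or of free variables.

Eliminating quantifiers and then bounding a root is the usual route to effective Łojasiewicz inequalities on compact sets [24, 2]. Related arithmetic inequalities for complex zeros are given in [1]. In the next proof we apply the method uniformly over the infinitely many integer slices of $T$.

**Proposition 2** *Let $T$ be as in (14), with $K$ Diophantine and $W\neq\emptyset$. There are $C>0$ and $\nu\ge1$ such that*
$$\operatorname{dist}(u,W)\le C\,R(u)^2\,t(x)^{1/\nu}\qquad\forall\,u\in T. \tag{16}$$
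*If the coefficients are algebraic, $d\ge2$ and $m\ge1$, one can take $\nu\le(n+1)\,d^{O(m^2)}$, with an absolute constant in the exponent.*

**Proof.** We may assume $d\ge2$. We may also assume $m\ge1$, by adding a continuous variable fixed to zero. Put $G=\max_jg_j$ and $T(z)=\{y:G(z,y)\le0\}$. For $z\in\mathbb R^p$ and $\sigma\ge1$, let
$$Y(z,\sigma)=\{y:\ \|y\|\le\sigma,\ \ \sigma\|y-y'\|\ge1\ \text{ for all }y'\in T(z)\}.$$
This set is compact and disjoint from $T(z)$. So, when it is nonempty,
$$\tau_*(z,\sigma)=\min_{y\in Y(z,\sigma)}G(z,y)>0 .$$

We first bound $\tau_*$ from below at integer points. Consider the set $F$ of triples $(z,\sigma,\tau)$ with $\sigma\ge1$ such that
$$\exists y\ \forall y'\quad \|y\|\le\sigma,\quad G(z,y)\le\tau,\quad\big(G(z,y')\le0\Rightarrow\sigma\|y-y'\|\ge1\big).$$
The matrix of this formula is a Boolean combination of polynomial inequalities of degree at most $d$ over $K$. Hence membership in $F$ is determined by the signs of a finite family $\mathcal P\subset K[z,\sigma,\tau]$, whose degrees are at most some $B\le d^{O(m^2)}$.

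If $Y(z,\sigma)\neq\emptyset$, the fibre of $F$ over $(z,\sigma)$ is $[\tau_*,\infty)$. So there is $P\in\mathcal P$ such that $P(z,\sigma,\cdot)$ is not identically zero and vanishes at $\tau_*$. Otherwise all the signs would be constant near $\tau_*$. Write $P=\sum_ia_i(z,\sigma)\tau^i$, and let $i_0$ be the least index with $a_{i_0}(z,\sigma)\ne0$. If $\tau_*\le1$, then
$$|a_{i_0}(z,\sigma)|\le\tau_*\sum_{i>i_0}|a_i(z,\sigma)|\le C\,\tau_*\,(\|z\|+\sigma)^B .$$

Now let $z\in D$, and let $\sigma$ be a positive integer. Only finitely many polynomials $a_i$ occur, and $K$ is Diophantine. Hence $|a_{i_0}(z,\sigma)|\ge c(\|z\|+\sigma)^{-\mu}$, with $c,\mu$ independent of $(z,\sigma)$. For algebraic data we can take $\mu=Bn+1$, by fixing the coordinates with a finite domain and applying Lemma 2 in the remaining $n+1$ variables. Therefore
$$\tau_*(z,\sigma)\ge c\,(\|z\|+\sigma)^{-\mu-B}. \tag{17}$$
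Taking $c\le1$, this also holds when $\tau_*>1$. We set $\nu=\mu+B+d-1$, which equals $B(n+1)+d$ for algebraic data.

Next let $u=(x,y)\in T$. By (3) we may assume $t=t(x)<1/2$. Let $z$ be the rounding of $x$, write $R=R(u)$, and put
$$\rho=\min\{1,\operatorname{dist}(y,T(z))\},$$
where the distance to the empty set is $+\infty$. We claim that
$$\rho\le C\,R\,t^{1/\nu}. \tag{18}$$
We may assume $\rho>0$. Let $\sigma$ be the least integer not below $\max\{\|y\|,1/\rho\}$. Then $y\in Y(z,\sigma)$ and $\|z\|+\sigma\le CR/\rho$. From (17), (12) and $G(x,y)\le0$ we obtain
$$c\,(\rho/R)^{\mu+B}\le\tau_*(z,\sigma)\le G(z,y)\le CR^{d-1}t .$$
Since $\rho\le1$, this gives $\rho^\nu\le CR^\nu t$, which is (18). Two cases remain.

1. $\rho<1$. Then $T(z)\ne\emptyset$, and $\operatorname{dist}(u,W)\le\max\{t,\rho\}\le CRt^{1/\nu}$.
2. $\rho=1$. Then (3) and (18) give $\operatorname{dist}(u,W)\le C_0R\rho\le CR^2t^{1/\nu}$.

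In both cases (16) holds. □

The exponent $\nu$ need not be known in order to write down an exact penalty. Define
$$\Phi_k(u,\varepsilon)=\frac{R(u)^k}{\varepsilon}\cdot\frac{\log(2R(u))}{\log\big(2R(u)/t(x)\big)}, \tag{19}$$
with $\Phi_k=0$ when $t(x)=0$. This function is continuous in $u$ and does not involve the constraints.

**Theorem 3** *Let $K$ be a subfield of $\mathbb R$.*

*1) Suppose that $K$ is Diophantine. Let $T$ be as in (14), with $W\ne\emptyset$, and let $f\in\mathcal H(\alpha,k)$. Then $\Phi_k$ is exact for $f$. So is every penalty (9) of order $q\le\alpha/\nu$ with $N\ge k+q\nu$, where $\nu$ is given by Proposition 2.*

*2) Suppose that $K$ is not Diophantine. Then there is an integer linear program over $K$, with one equation and exactly one feasible point, for which (8) is unbounded below for every $\varepsilon>0$. This happens for $\Phi_1$ and for every penalty (9), whatever its order and whatever $N$.*

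**Proof.** 1) Inequality (16) is (10) with $\gamma=1/\nu$. So the claim about (9) follows from Lemma 1, and (11) holds.

For $u\in T\setminus W$ put $A=\log(2R(u))\ge\log2$ and $\lambda=\log(1/t(x))$. Then
$$\varepsilon\Phi_k=\frac{R^k}{1+\lambda/A}.$$
By (11) and Theorem 1, it suffices to prove that
$$\min\{1,R^\nu t\}^{\alpha/\nu}\le\frac{C}{1+\lambda/A}.$$
If $\lambda\le2\nu A$, this holds with $C=1+2\nu$. If $\lambda>2\nu A$, then $R^\nu t\le e^{-\lambda/2}$, and the left-hand side is at most
$$e^{-\alpha\lambda/(2\nu)}\le\frac{C}{1+\lambda/\log2}\le\frac{C}{1+\lambda/A}.$$

2) Let $a\in K^r$ violate (15) for all $c,\mu$. Replace its entries by a $\mathbb Z$-basis of the additive group that they generate. The new vector still violates (15), because the old entries are fixed integer combinations of the new ones. So we may assume that the entries of $a$ are linearly independent over $\mathbb Q$.

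For every $j\ge1$ there is $z^j\in\mathbb Z^r$ with
$$0<|a^Tz^j|\le\|z^j\|^{-j}/j ,$$
and necessarily $\|z^j\|\to\infty$. After changing signs and passing to a subsequence, $z^j_i=\|z^j\|$ for a fixed $i$. Consider
$$\min\{-x_i:\ a^Tx=0,\ x\in\mathbb Z^r\},$$
whose only feasible point is the origin. Let $e_1$ be the first unit vector. The points $x^j=z^j-(a^Tz^j/a_1)e_1$ satisfy
$$a^Tx^j=0,\qquad t(x^j)\le C\|z^j\|^{-j},\qquad -x_i^j=-\|z^j\|+o(1).$$
Fix $\varepsilon$. At $x^j$, a penalty (9) is $O(\|z^j\|^{N-qj})$, and $\Phi_1$ is $O(\|z^j\|/j)$. Both are $o(\|z^j\|)$, so the penalized value tends to $-\infty$. □

**Remark III** We have $\Phi_k\le R^k/\varepsilon$, and this order of growth is the least possible. If $T$ is unbounded and $W=\{0\}$, as in the example of Section 1, then $\Delta/R^k\to1$ at infinity. By (5), any penalty that is exact on $\mathcal H(\alpha,k)$ must then grow at least like $R^k$ on $T$.

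**Remark IV** We do not claim that the bound on $\nu$ in Proposition 2 is sharp. Its linear growth in $n$ is necessary, since the algebraic example in Theorem 2 forces $\nu\ge dn-1$.

Exponential growth in $m$ is also necessary, as the standard chain example shows. Take $D=\{0,1\}$, $f=-y_m$ and
$$T=\{0\le x\le\tfrac12,\ \ y\ge0,\ \ y_1^d\le x,\ \ y_{i+1}^d\le y_i\ \ (1\le i<m)\}.$$
Then $W=\{0\}$, and $T$ contains points with $y_m=\xi$ and $x=\xi^{d^m}$ for all small $\xi>0$. Hence $\nu\ge d^m$, and a penalty (9) can be exact only if $q\le d^{-m}$. For $d\ge2$ and $m\ge1$, penalties of order one therefore fail even on this compact convex set. So the extension to mixed integer problems mentioned in [17] needs a restriction on the constraints, such as (13), or a steeper penalty, such as (19).
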